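# Optimal Multiple Statistical Tests for Graph Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph structure learning has to decide, from noisy similarities, whether two nodes belong to the same category. Wang et al. proved that comparing both nodes with $m$ common candidates makes the error exponentially small in $m$, provided there are two categories and most candidates share the category of the first node. We study the best use of $m$ candidates and $T$ adaptively chosen tests. The similarity may have any distribution, the number of categories is arbitrary, and no majority is required. Beyond an explicit start-up cost, we determine the optimal error exponent up to constant factors. It depends only on the most informative values of the similarity, at a quantile set by $T/m$. With a majority, the result holds for worst-case budgets. Without one, it holds for expected budgets under a tail condition on the likelihood ratio. For binary tests, the earlier bound is improved by unbounded factors in both $m$ and $T$. The converse covers all adaptive procedures, as long as a single test is not nearly perfect.

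## 1 Introduction

Graph convolutional networks are often applied to data, such as images, that come without a graph. The graph is then built by testing pairs of nodes for similarity. A wrong test creates a **noisy edge** between different categories or a **missing edge** inside a category.

Wang et al. [1] reduce these errors by **multiple tests**. Their similarity **Sim-M** counts the common candidates that test positive against both nodes. Suppose there are two categories, a test is positive with probability $p$ inside a category and $q<p$ across, and a fraction $\alpha>\frac12$ of the $m$ candidates share the category of the first node. Their Theorem 1 divides the expected numbers of noisy and missing edges by $\gamma>1$ once $m$ exceeds

$$
m_{\mathrm M}=\frac{3\big((p+q)^2+(2\alpha-1)(p^2-q^2)\big)^2}{pq\big((p-q)^2+(2\alpha-1)(p^2-q^2)\big)^2}\,\log\frac{\gamma}{\min((1-\alpha)q,\alpha(1-p))}. \tag{1}
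$$

This costs $2m$ single tests per pair.

However, (1) is only a sufficient condition, and it concerns one fixed arrangement of the tests. It does not apply when $\alpha\le\frac12$, which is common when there are many identities. Its extension to real-valued similarities in [1] uses only their means and range. Block-model theory gives the best dependence on $m$ when all pairs of candidates are tested [2–5], but that takes order $m^2$ tests.

Our procedure, **Sim-A**, arranges the tests adaptively. It first builds a small reference set from one category. It then tests each candidate once against a target node, and compares the candidate with the reference set only if that result is informative enough to justify the expense.

The contributions are as follows. (1) We prove a guarantee for Sim-A for every similarity distribution, every number of categories and every $\alpha>0$ (Theorem 1). (2) We prove a matching converse over the whole trade-off between candidates and tests (Theorem 2). (3) In the setting of (1), we obtain the optimal coefficient of $\log\gamma$, up to a universal constant, for each of the two resources (Corollary 1). For example, if $p=2q$ is small, both coefficients fall from order $q^{-2}$ to order $q^{-1}$, uniformly in $\alpha>\frac12$.

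## 2 Methodology

Section 2.2 sets up the model and analyses Sim-A. Section 2.3 proves the converse. The letters $c,C$ denote positive universal constants that may change from line to line, and $O(\cdot)$ and $\asymp$ hide universal constants.

### 2.1 Preliminary

**Concentration and change of measure.** We use four standard facts.

**Lemma 1** ([18, 19]).

(a) *(Bernstein.) If $X_k$ are independent, $|X_k|\le2$ and $\sum_k\mathbb EX_k^2\le V$, then $\mathbb P(\sum_k(X_k-\mathbb EX_k)\ge g)\le e^{-c\min(g,\,g^2/V)}$ for $g>0$.*

(b) *(Hoeffding.) The expected exponential of the sum of a sample from a finite list of numbers is no larger without replacement than with replacement.*

(c) *If $Y_j$ are independent fair signs, $a_j$ is determined before $Y_j$, and $\sum_ja_j^2\le V$ always, then $\mathbb E\exp(\sum_ja_jY_j)\le e^{V/2}$.*

(d) *(Donsker–Varadhan.) For laws $\nu,\nu_0$ on a finite set and any function $F$, $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^F$.*

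### 2.2 Adaptive multiple tests on similarity measure

Let $u,v$ be the two nodes to be compared. Candidates are drawn one at a time. Their categories are independent samples from an unknown distribution on a countable set, in which the category of $u$ has probability $\alpha\in(0,1]$. Pools of exact composition are treated in Section 3.1.

A **single test** of a pair of nodes returns a similarity with law $P$ if they share a category, and with law $Q\ne P$ otherwise. Tests are independent given the categories, and each pair can be tested once.

A **procedure** knows $P,Q,\alpha$. It tests pairs among $u$, $v$ and the candidates, adaptively and possibly at random, and then says whether $u$ and $v$ share a category. It has **error $\delta$** if it is wrong with probability at most $\delta$ for every category distribution and every category of $v$. It has **hard budget** $(m,T)$ if it never uses more than $m$ candidates and $T$ tests. It has **mean budget** $(m,T)$ if these bounds hold in expectation in every instance.

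Since $T$ tests involve at most $2T$ candidates, we assume $1\le m\le T$. Throughout, $0<\delta\le\frac14$ and $L=\log(1/\delta)$.

Define

$$
M=\frac{P+Q}2,\qquad \xi=\frac{dP-dQ}{dP+dQ}\in[-1,1],\qquad \kappa=\mathbb E_M\xi^2,\qquad \beta=\max(2\alpha-1,0).
$$

We call $\xi$ the **score** of a test. Since $dP=(1+\xi)dM$ and $dQ=(1-\xi)dM$,

$$
\mathbb E_M\xi=0,\qquad \mathbb E_P\xi=\kappa,\qquad \mathbb E_Q\xi=-\kappa,\qquad \mathbb E_P\xi^2,\ \mathbb E_Q\xi^2\le2\kappa. \tag{2}
$$

The part of $\kappa$ carried by the most informative fraction $t$ of the outcomes is

$$
\Gamma(t)=\max\{\mathbb E_M[\xi^2\phi]:\ 0\le\phi\le1,\ \mathbb E_M\phi\le t\}.
$$

The maximum is attained by thresholding $|\xi|$, with a fractional value on ties. The function $\Gamma$ is nondecreasing and $t\kappa\le\Gamma(t)\le\kappa$ on $[0,1]$. The exponent in our results is

$$
I(m,T)=\alpha m\,\Gamma(t)+m\kappa\beta^2,\qquad t=\min(1,\kappa T/m). \tag{3}
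$$

We first record what can be done with the tests that Sim-M runs.

**Proposition 1.** *Suppose there are two categories and $4\kappa(\kappa+\beta^2)\le1$. Every rule based only on the $2m$ tests between $\{u,v\}$ and $m$ candidates has error at least $\frac14(1-4\kappa(\kappa+\beta^2))^{2m}$.*

*Proof.* Let $s=1$ if $u,v$ share a category and $s=-1$ otherwise. The two results for one candidate, with scores $\xi,\xi'$, have density $1+\beta\xi+s\xi'(\beta+\xi)$ with respect to $M\otimes M$. By $\sqrt{x^2-y^2}\ge x-y^2/x$, the Hellinger affinity of these two densities is at least

$$
1-\kappa\,\mathbb E_M\frac{(\beta+\xi)^2}{1+\beta\xi}.
$$

The expectation is at most $2(\beta^2+\kappa)$ if $\beta\le\frac12$. Otherwise it is at most $1\le4\beta^2$, because $|\beta+\xi|\le1+\beta\xi$. Affinities multiply over candidates, and the two error probabilities sum to at least half the squared affinity. ∎

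For $\beta^2\le\kappa$ this limits the exponent to order $m\kappa^2$. Tests between candidates can raise it to order $m\Gamma(t)$.

**Theorem 1.** *Let $m_0=\log(2/\alpha)/(\alpha\kappa)$. There is a universal constant $C$ with the following properties.*

(a) *If $m\kappa\beta^2\ge CL$, some procedure with hard budget $(m,T)$ has error $\delta$.*

(b) *If $\alpha m\Gamma(t)\ge CL$, $m\ge Cm_0$ and $T\ge Cm_0^2$, some procedure with mean budget $(m,T)$ has error $\delta$. If $\alpha\ge\frac12$, the budget can be made hard.*

*Proof.* For (a), test $v$ against $\lfloor m\rfloor$ candidates and use the sign of the total score. Each score has mean $\kappa\beta$ if $v$ shares the category of $u$, and mean at most $-\kappa\beta$ otherwise. Lemma 1(a) and (2) bound the error by $e^{-cm\kappa\beta^2}$.

For (b), let $a$ be the category of $u$, write $\Gamma=\Gamma(t)$, and set

$$
d=\lceil C_0/\kappa\rceil,\quad b=\lceil\log(2/\alpha)\rceil,\quad r_0=bd,\quad r=r_0+\big\lceil\sqrt{C_0L/\kappa}\,\big\rceil,\quad n=\Big\lceil\frac{C_0L}{\alpha\Gamma}\Big\rceil .
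$$

Here $C_0\ge250$ is a large universal constant, and $C$ is large in terms of $C_0$. A set of candidates is **pure for** a category if at least 90% of its members belong to that category. Sim-A has four components.

**Screening.** Let $|R|\ge r_0$. To screen a node $k$ against $R$, test it against the members of $R$ in uniformly random order, in blocks of $d$. Reject $k$ if the running total score is nonpositive at the end of a block. Accept it if it survives $b$ blocks.

Suppose $R$ is pure for $a'$. If $k$ is outside $a'$, its score against a random member has mean at most $-0.8\kappa$. Then $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\xi/5}\le e^{-0.08\kappa}$. If $k$ is in $a'$, the same bound holds for $-\xi$. Apply Lemma 1(b) to the logarithms of the conditional exponential moments. It shows that

$$
\mathbb P(\text{the total after }j\text{ blocks is zero or has the wrong sign})\le e^{-20j}. \tag{4}
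$$

So members of $a'$ are accepted with probability at least $\frac12$. Other nodes are accepted with probability at most $e^{-20b}\le10^{-6}\alpha$, and cost at most $2d$ tests on average. If $a'=a$, screening a fresh candidate costs at most $2d+\alpha bd\le4d$ tests on average.

**Coherence.** Call a set $R$ **coherent** if the average score of its pairs is at least $0.9\kappa$. Given the categories, this average has mean $\kappa(2f-1)$, where $f$ is the fraction of pairs that share a category. If the largest category has share $x$ in $R$, then $2x-1\le f\le x$. By Lemma 1(a), a set that is not pure is coherent with probability at most $e^{-c\kappa|R|^2}$. A set with $x\ge0.99$ fails to be coherent with at most the same probability.

**Representatives.** Draw $m_1=\lceil2r_0/\alpha\rceil$ candidates and test all their pairs. There are at most $(3e/\alpha)^{r_0}\le e^{4br_0}$ subsets of size $r_0$, and $\kappa r_0\ge C_0b$. A union bound and the Chernoff bound show that the following hold except with probability $2e^{-r_0/4}$:

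- the sample contains at least $r_0$ members of $a$;
- every coherent $r_0$-subset is pure;
- every $r_0$-subset within one category is coherent.

Join two coherent $r_0$-subsets if they have more than $0.2r_0$ common members, and choose one **representative** from each connected component.

On the event above, joined sets are pure for the same category. Conversely, take two coherent sets that are pure for $a'$. If the sample has fewer than $r_0$ members of $a'$, they overlap in at least $0.8r_0$ members. Otherwise each is joined to a subset lying within $a'$, and all such subsets are connected by exchanging one member at a time. Hence the representatives are pure for distinct categories. There are at most $m_1/(0.9r_0)\le4/\alpha$ of them, and one is pure for $a$.

**Membership.** This component decides whether a target $x\in\{u,v\}$ belongs to the category of a reference set $R$. Let $\phi$ attain $\Gamma$ and put $\bar\xi=\mathbb E_M[\xi\phi]$. Then $|\bar\xi|\le t$, and $\bar\xi^2\le t\Gamma$ by Cauchy–Schwarz.

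Test $x$ against $n$ fresh candidates. For a result $X$, draw independent Bernoulli variables $D,D'$ with means $\phi(X)$ and $t$, and set

$$
\psi=\xi(X)D-(\bar\xi/t)D'.
$$

Then $\mathbb E_P\psi=\Gamma$ and $\mathbb E_Q\psi=-\Gamma$. Under both laws,

$$
|\psi|\le2,\qquad \mathbb E\psi^2\le6\Gamma,\qquad \mathbb P(\psi\ne0)\le3t.
$$

Screen against $R$ only the candidates with $\psi\neq0$. Declare $x$ a member if the sum of $\psi$ over accepted candidates is at least $n\alpha\Gamma/4$.

Suppose $R$ is pure for $a'$. Let $\omega$ be the probability that a fresh candidate would be accepted if screened. Given the candidate's category, acceptance is independent of $\psi$. So each of the $n$ independent summands has second moment at most $6\Gamma\omega$. Its mean satisfies the following bounds.

- If $x$ is outside $a'$, the mean is at most $-\Gamma(\omega-2\cdot10^{-6}\alpha)$.
- If $x$ is in $a'$ and $a'=a$, the mean is at least $\Gamma(\omega-2\cdot10^{-6}\alpha)$, and $\omega\ge\alpha/2$.

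In both cases the mean is on the correct side of $\alpha\Gamma/4$, at distance at least $\Gamma(\omega+\alpha)/10$. By Lemma 1(a), the verdict in these cases is wrong with probability at most $e^{-cn\alpha\Gamma}\le\delta/100$.

**Sim-A.** Repeat the following round, with fresh candidates, until it gives an answer.

1. Construct the representatives. Test $u$ against the sample, and let $R_0$ be the representative with the largest total score against $u$. Abandon the round if there is none.
2. Screen fresh candidates against $R_0$ until $r$ are accepted. Call this set $R$.
3. Test all pairs in $R$. Abandon the round unless $R$ is coherent.
4. Run Membership for $u$ and for $v$ against $R$. If $u$ is declared a member, answer with the verdict for $v$. Otherwise abandon the round.

A round is also abandoned before it would exceed $m/2$ candidates or $T/2$ tests.

A wrong answer requires one of three events: $R$ is coherent but not pure; $R$ is pure for some $a'\ne a$ and $u$ is declared a member; or $R$ is pure for $a$ and the verdict for $v$ is wrong. The pairs of $R$ are untested before step 3. So each event has probability at most $\delta/100$, whatever happened in steps 1 and 2.

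We next show that a round answers with probability at least $\frac12$. Ignore the cut-off for the moment. By (4) and a union bound over the representatives, $R_0$ is pure for $a$ with probability at least $0.99$. Each member of $R$ is then outside $a$ with probability at most $2\cdot10^{-6}$. By Markov's inequality, at least 99% of $R$ lies in $a$ with probability at least $0.99$. Steps 3 and 4 then produce an answer with probability at least $0.99$.

On these events the expected number of candidates used is at most

$$
m_1+\frac{2r}\alpha+2n=O\Big(m_0+\frac L{\alpha\Gamma}\Big).
$$

By Wald's identity, the expected number of tests is

$$
O\Big(m_1^2+\frac{rd}\alpha+r^2+n(1+td)\Big)=O\Big(m_0^2+\frac L{\alpha\Gamma}\cdot\frac Tm\Big).
$$

We used $\Gamma\le\kappa$, $t/\kappa\le T/m$ and $r/(\alpha\kappa)\le r^2+(\alpha\kappa)^{-2}$. For large $C$ these quantities are below $m/100$ and $T/100$. Markov's inequality shows that the cut-off loses probability at most $0.04$.

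Thus there are at most two rounds on average. The mean budget is $(m,T)$, and the error is at most $6\delta/100$.

**Hard budget for $\alpha\ge\frac12$.** First let $L\le10/\kappa$. Construct the representatives, which fails with probability at most $2e^{-r_0/4}\le\delta/100$. Run Membership for $u$ and $v$ against each of the at most eight representatives. Answer according to the first one of which $u$ is declared a member.

At most sixteen verdicts matter, and each is wrong with probability at most $\delta/100$. Except with probability $\delta/100$, there are $O(nt+L)$ screenings, each using at most $r_0=O(1/\kappa)$ tests. This fits in $(m,T)$, since $L/\kappa\le m/C$. Answer arbitrarily if the budget is reached or no answer is produced. The total error is below $\delta$.

If $L>10/\kappa$, take the majority of $K=\lceil\kappa L\rceil$ independent runs, each with error $e^{-10/\kappa}$ and budget $(m/K,T/K)$. The value of $t$ is unchanged, $\alpha m\Gamma/K\ge C/(2\kappa)$, and $T/K\ge m/K\ge C/(2\kappa^2)$. So the first case applies after enlarging $C$. The majority is wrong with probability at most $2^Ke^{-5K/\kappa}\le\delta$. ∎

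### 2.3 Limits of multiple tests

A converse for mean budgets needs a tail condition. If a test occasionally reveals the truth with certainty, zero error is possible at finite expected cost. We measure the tail by

$$
B=\frac{\mathbb E_M\big[\operatorname{atanh}|\xi|\cdot\mathbf 1\{|\xi|>0.99\}\big]}{\Gamma(\kappa)}.
$$

Taking $\phi=0.98\cdot\mathbf 1\{|\xi|>0.99\}$ in the definition of $\Gamma(\kappa)$ gives

$$
M(|\xi|>0.99)\le2\Gamma(\kappa). \tag{5}
$$

In particular, $B\le\log K$ whenever $1/K\le dP/dQ\le K$.

**Theorem 2.** *Let $\kappa\le0.9$. Every procedure with error $\delta$ satisfies*

$$
L\le C\,(1+I(m,T))\quad\text{for a hard budget }(m,T),
$$

$$
L\le C\,(1+B)(1+I(m,T))\quad\text{for a mean budget }(m,T).
$$

*This holds even if the category distribution is known, provided it contains a second category of probability $\min(\alpha,1-\alpha)$.*

The main difficulty is that tests between candidates can teach the procedure a lot about the candidates. We must show that little of this concerns $v$.

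Let $\sigma_1,\dots,\sigma_n$ be hidden signs. A **probe** of a set $e$ of one or two indices, with strength $\theta\in[0,\frac12]$, returns a conditionally independent sign with mean $\theta\sigma_e$, where $\sigma_e=\prod_{k\in e}\sigma_k$. It costs $\theta^2$. The set and the strength are fixed before the answer is seen, and no pair is probed twice. A **request** returns one $\sigma_k$ exactly and costs $1$.

**Lemma 2.** *Under hypothesis $s=\pm1$, let the $\sigma_k$ be independent with means $\tanh(sh_k)$, where $|h_k|\le\varepsilon$ and $\sum_kh_k^2\le N$. Consider an adaptive strategy with a bounded number of steps and total cost always at most $N$. The laws of its answers satisfy $\mathrm{KL}(\mathbb P_1\|\mathbb P_{-1})\le C\varepsilon^2N$.*

Bounding each answer separately would give only $CN$. Lemma 2 is proved in Appendix B.

*Proof of Theorem 2.* Name the category of $u$ as $+1$ and the second category as $-1$. Let $v$ have category $s=\pm1$. Call a candidate **special** if it is in one of these two categories, and let $\sigma_k$ be its category. A candidate is special with probability at most $2\alpha$, and then $\sigma_k$ has mean $\beta$. Steps 1–4 treat mean budgets.

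**Step 1: symmetric tests.** We may assume that testing a pair $e$ returns a strength $\theta_e\in[0,1]$ and a sign $Y_e$ with mean $\theta_e\chi_e$. Here $\chi_e=1$ for equal categories and $\chi_e=-1$ otherwise. The strengths are i.i.d., are independent of the categories, and satisfy

$$
\mathbb E\theta_e\le\sqrt\kappa,\qquad \mathbb Eg(\theta_e)\le2\,\mathbb E_Mg(|\xi|)\quad\text{for all }g\ge0\text{ with }g(0)=0. \tag{6}
$$

To see this, note that the score is a sufficient statistic. Its law under $M$ has mean zero, so it is a mixture of mean-zero laws on at most two points. Draw a component of the mixture. If it is the point mass at zero, put $\theta_e=0$ and report score zero. Otherwise let $z$ be an atom of largest absolute value. Its mass $w$ is at most $\frac12$. Put $\theta_e=|z|$ with probability $2w$, and $\theta_e=0$ otherwise.

Report the score $z$ if $\theta_e\neq0$ and $Y_e=\operatorname{sign}z$, and report the other atom if not. Then $z$ is reported with probability $w(1+\chi_ez)$, which reproduces the original test. The procedure can draw the component itself, given $\theta_e$. The second bound in (6) is immediate, and the first follows from $\mathbb E\theta_e=\mathbb E_M|\xi|$.

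**Step 2: the effort spent on special candidates.** Stop the procedure if it asks for more than $n=\lfloor10m\rfloor$ candidates. This has probability at most $0.1$. Let $\lambda_k$ be the sum of $\theta_e^2$ over the tests involving candidate $k$.

Tests with $v$ contribute at most $\sum_{k\le n}\theta_{vk}^2$ to $\sum_k\lambda_k$. Every other test has a strength independent of the past. Hence $\mathbb E\sum_k\lambda_k\le C\kappa T$. We claim that

$$
\mathbb E\sum_{k\text{ special}}\min(\lambda_k,1)\le C\alpha\kappa T. \tag{7}
$$

This is immediate for $\alpha>\frac14$. Otherwise fix $k$, all strengths, all other categories and the randomness of the procedure. Let $\mathbb P'$ and $\mathbb P''$ be the laws of the answers when $k$ has a given special category and a given non-special category, respectively.

Stop at the first history at which $\mathbb P'>2\mathbb P''$, and let $E$ be the event that this happens. At every earlier history $\mathbb P'\le2\mathbb P''$. So the part of $\lambda_k$ accumulated up to this time has $\mathbb P'$-mean at most $2\mathbb E''\lambda_k$.

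The two laws of an answer have Hellinger affinity at least $1-\theta_e^2$ if $k\in e$, and affinity $1$ otherwise. Telescoping over the histories shows that the affinity $A$ of the stopped laws satisfies

$$
\tfrac12(1-2^{-1/2})^2\,\mathbb P'(E)\le1-A\le\sqrt2\,\mathbb E''\lambda_k .
$$

Thus $\mathbb E'\min(\lambda_k,1)\le C\,\mathbb E''\lambda_k$. The odds that $k$ is special are at most $4\alpha$. Averaging and summing over $k$ proves (7).

**Step 3: the tests involving $v$.** There is $\epsilon\in[0,\frac14]$ with

$$
\epsilon^2\kappa T\le m\Gamma(t),\qquad \mathbb E_M\big[\xi^2\mathbf 1\{|\xi|>\epsilon\}\big]\le16\,\Gamma(t). \tag{8}
$$

If $t=1$, take $\epsilon=0$. Otherwise choose $\epsilon_0$ with $M(|\xi|>\epsilon_0)\le t\le M(|\xi|\ge\epsilon_0)$, and take $\epsilon=\min(\epsilon_0,\frac14)$. Then $\Gamma(t)\ge t\epsilon_0^2$, which gives the first bound. The second follows from the definition of $\Gamma$ if $\epsilon=\epsilon_0$, and from $\kappa\le t\le16\Gamma(t)$ if not.

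We introduce an observer who will run the procedure. The observer is first given the procedure's randomness, all strengths, the set of special candidates, the categories of the other candidates, and the signs of all pairs with a non-special endpoint. The law of these data does not depend on $s$.

Next the observer receives $Y_{uv}$, the signs $Y_{vk}$ of all special candidates, and $\sigma_k$ for every special $k$ with $\theta_{vk}>\epsilon$. Signs with means $x$ and $-x$ have divergence $2x\operatorname{atanh}x$. A special candidate contributes this divergence with $x=\theta_{vk}$ if $\theta_{vk}>\epsilon$, and with $x=\beta\theta_{vk}$ otherwise. By (6) and (8), the total divergence so far is at most

$$
C\big(1+\alpha m\Gamma(t)+m\kappa\beta^2+(1+\alpha m)B\,\Gamma(\kappa)\big). \tag{9}
$$

Consider a special $k$ whose category is still hidden, and write $y=\theta_{vk}Y_{vk}$. Its conditional mean is

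$$
\frac{\beta+sy}{1+s\beta y}=w_k+(1-w_k)\,s\,\frac{(1+\beta)y}{1+\beta y^2},\qquad w_k=\frac{\beta(1-y^2)}{1-\beta^2y^2}\in[0,1].
$$

So we may generate $\sigma_k$ by fixing it to $+1$ with probability $w_k$, and otherwise drawing it with mean $\tanh(sh_k)$, where $|h_k|\le3\theta_{vk}\le3\epsilon$. Tell the observer which signs were fixed. This adds no divergence, because $w_k$ does not depend on $s$. The remaining signs are independent, and $\mathbb E\sum_kh_k^2\le C\alpha\kappa T$.

**Step 4: the other tests.** The observer now runs the procedure. Before a test that would raise the running value of $\lambda_k$ above $\frac14$ for a hidden sign $\sigma_k$, the observer requests that sign. Every test is then already answered, can be simulated from known signs, or amounts to a probe of strength at most $\frac12$. The total cost is at most $5\sum_{k\text{ special}}\min(\lambda_k,1)$.

Put $N=C_1\alpha\kappa T$ with $C_1$ large. The observer stops at once if $\sum_kh_k^2>N$, and also stops before the cost would exceed $N$. By (7) and Markov's inequality, all reasons for stopping early together have probability at most $0.3$. By Lemma 2 and (8), this stage adds divergence at most $C\epsilon^2N\le C\alpha m\Gamma(t)$.

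Consider the event that the procedure finishes and answers "same category". It has probability at least $0.45$ under $s=1$ and at most $\delta$ under $s=-1$. By data processing, the total divergence is at least $0.45L-\log2$. The chain rule, (9) and $\Gamma(\kappa)\le\Gamma(t)$ now give the bound for mean budgets.

**Step 5: hard budgets.** Let $\tau=\mathbb P(\theta_e>0.99)$. By (5), (6) and $\kappa\le0.9$, we have $\tau\le\min(0.96,\,4\Gamma(\kappa))$. Let $\Omega$ be the event that $\theta_{uv}\le0.99$ and $\theta_{vk}\le0.99$ for all special $k\le n$. Under both hypotheses,

$$
\mathbb P(\Omega)=(1-\tau)\big(1-\min(1,2\alpha)\tau\big)^n\ge e^{-C(1+I(m,T))}.
$$

If $\delta/\mathbb P(\Omega)>\frac14$, we are done. Otherwise condition on $\Omega$. The error is at most $\delta/\mathbb P(\Omega)$, and the hard budget still holds.

The conditioning acts separately on $\theta_{uv}$ and on each pair consisting of a candidate's category and $\theta_{vk}$. It multiplies each of these densities by at most $25$. Given the strengths, the categories remain independent, each candidate is special with probability at most $2\alpha$, and special signs still have mean $\beta$. Steps 2–4 therefore apply with different constants, and the term containing $B$ disappears from (9). This gives $L+\log\mathbb P(\Omega)\le C(1+I(m,T))$, as required. ∎

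## 3 Effectiveness of Sim-A

### 3.1 Binary tests

Let $P,Q$ be Bernoulli laws with means $p>q$. Put $\Delta=p-q$ and $\rho=\min(p+q,\,2-p-q)$, so that $\Delta\le\rho\le1$. Under $M$, the rarer outcome has mass $\rho/2$ and has the larger absolute score, $\Delta/\rho$. Hence $\kappa=\Delta^2/(\rho(2-\rho))$, $\Gamma(t)\asymp(\Delta/\rho)^2\min(t,\rho)$, and

$$
I(m,T)\asymp\alpha\min\Big(\frac{m\Delta^2}\rho,\ \frac{T\Delta^4}{\rho^3}\Big)+\frac{m\beta^2\Delta^2}\rho. \tag{10}
$$

**Corollary 1.** *Consider the setting of (1), with exactly $\alpha m$ of the $m$ candidates in the category of the first node. Let $L$ be the logarithm in (1), assumed finite. Then*

$$
\mathbb EN_{\mathrm{noisy}}\le(1-\alpha)qm/\gamma\qquad\text{and}\qquad\mathbb EN_{\mathrm{miss}}\le\alpha(1-p)m/\gamma
$$

*can be achieved in either of the following ways:*

(a) *if $m\ge C\rho L/\Delta^2$, with at most $C(\rho^3L+\rho^2)/\Delta^4$ tests per pair;*

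(b) *if $m\ge C\rho L/(\beta\Delta)^2$, with at most $C\rho L/(\beta\Delta)^2$ tests per pair.*

*Conversely, let $\kappa\le0.9$ and $L\ge C$, and let the candidates be drawn independently. Deciding a pair with error $e^{-L}$ requires a hard budget with*

$$
m\ge c\,\frac{\rho L}{\Delta^2}\qquad\text{and}\qquad T\ge c\,\frac{\rho^3L}{\Delta^2(\Delta+\rho\beta)^2}.
$$

*Proof.* We have $\min((1-\alpha)q,\alpha(1-p))\le\sqrt{\alpha(1-\alpha)q(1-p)}\le\frac14$, so $e^{-L}\le\frac14$. Error $e^{-L}$ for each pair gives both edge bounds.

Draw at most $n=\lfloor m/2\rfloor$ candidates from the pool in random order. A sequence of $n$ categories with $j$ members of the first category has its i.i.d. probability multiplied by

$$
\frac{\mathbb P(\mathrm{Bin}(m-n,\alpha)=\alpha m-j)}{\mathbb P(\mathrm{Bin}(m,\alpha)=\alpha m)}.
$$

For $\alpha<1$, the numerator is $O((m\alpha(1-\alpha))^{-1/2})$, and the denominator is of that order by Stirling's formula. So the ratio is at most a universal constant $C'$. Apply Theorem 1 with $\delta=e^{-L}/C'$, using only as many candidates as it needs. The converse follows from Theorem 2 and (10). ∎

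To compare with (1), note that $4pq\le(p+q)^2$ and $\rho\le p+q$ give

$$
m_{\mathrm M}\ge\frac{12\rho^2L}{\Delta^2(\Delta+\rho\beta)^2}.
$$

Use (a) when $\rho\beta\le\Delta$ and (b) otherwise. The number of tests is then $O((\rho+1/L)\,m_{\mathrm M})$ for all parameters. The table lists the orders of the coefficients of $\log\gamma$ when $\rho\beta\le\Delta$.

| | Candidates | Single tests |
|---|---|---|
| Bound (1) for Sim-M | at least $\rho^2/\Delta^4$ | at least $\rho^2/\Delta^4$ |
| Sim-A, simultaneously | $\rho/\Delta^2$ | $\rho^3/\Delta^4$ |
| Necessary for every procedure | $\rho/\Delta^2$ | $\rho^3/\Delta^4$ |

### 3.2 Many categories

Take $K\ge2$ equally frequent categories and binary tests with $\kappa\le0.9$ and likelihood ratios bounded above and below by constants. Then $\alpha=1/K$, and (1) does not apply. By (10) and the two theorems, for large $L$ the optimal mean budget is

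$$
m\asymp K\rho L/\Delta^2,\qquad T\asymp K\rho^3L/\Delta^4.
$$

So losing the majority costs a factor of order $K$ in each resource.

### 3.3 Real-valued similarities

Let $P=\mathcal N(\eta/2,1)$ and $Q=\mathcal N(-\eta/2,1)$ with $0<\eta\le1$, and let $\alpha\le\frac12$. Then $\xi(x)=\tanh(\eta x/2)$. Gaussian tail estimates give $\kappa\asymp\eta^2$, $B=O(1)$, and $\Gamma(t)\asymp\eta^2t\log(e/t)$ for $\kappa\le t\le1$. Therefore

$$
I(m,T)\asymp\alpha\,T\eta^4\log\frac{em}{\kappa T}\qquad(\kappa T\le m\le T).
$$

For large $L$, using the minimum order $L/(\alpha\eta^2)$ of candidates takes order $L/(\alpha\eta^4)$ tests. With enough candidates, the optimal number of tests is smaller by a factor of order $\log(e/\eta)$. So the two resources cannot be minimised simultaneously, in contrast with Section 3.2.

## 4 Related Work

**Multiple tests and block models.** The closest work is [1], whose question and noise model we follow. For a fully observed block model, optimal misclassification exponents are known with sharp constants [2, 3, 5], also for weighted edges [4]. The endpoint $T\ge m/\kappa$ of (3), where $I\asymp\alpha m\kappa$, agrees in order with those results, and we do not claim that exponent as new. Our contribution is its dependence on the number of tests.

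**Clustering with noisy queries.** Mazumdar and Saha [6] and Peng and Zhang [8] recover a whole partition from persistent noisy comparisons. Finding a dense subset by exhaustive search and growing it by voting comes from this line of work. Tsourakakis et al. [7, Lemma 1] decide one pair with $O(L/\Delta^4)$ tests when there are two categories and $p+q=1$. Theorem 2 shows that this order is optimal. Sequential screening is familiar from the search for a biased coin [10]. Gains from adaptivity in sparse adjacency matrices appear in bipartiteness testing [11, 12].

**Lower bounds.** The adaptive lower bounds in [6, 9] concern recovery of a whole partition. For one pair, bounding the information in each test separately gives only $T\ge cL/\kappa$. Information percolation [13, 14] bounds the information between two nodes when the tested graph does not depend on the answers. We know of no earlier bound of the form of Theorem 2. Its proof borrows several devices. Charging $\theta^2$ for a query of bias $\theta$ follows [15]. Extra queries that simplify the analysis of a decision tree are used in [16]. The residuals $\sigma_k-\mathbb E[\sigma_k\mid\text{other signs}]$ are standard for Ising models [17].

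## 5 Conclusion

Under the stated conditions, the reliability of an edge decision is governed by $I(m,T)$, and Sim-A attains this exponent up to a constant factor. The result removes the two-category and majority assumptions of the guarantee for Sim-M. It also replaces the coefficient of $\log\gamma$ in that guarantee by one of optimal order.

## A Limitations

- The constants are not sharp, and the start-up cost in Theorem 1(b) is not claimed to be optimal.
- For small $\alpha$, the bounds match for mean budgets with bounded $B$. The optimal hard budget in that regime is not determined.
- As in [1], the parameters are known and tests are conditionally independent. We also apply the independence assumption to tests between candidates.
- Costs are counted for one pair. Sharing tests among many pairs can lower the average cost.
- The representatives are found by exhaustive search. We bound tests and candidates, not running time, and report no experiments.

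## B Detailed Proof of Lemma 2

By conditioning on its randomness, assume that the strategy is deterministic. Assume also that $\varepsilon>0$, that all strengths are positive, and that no sign is requested twice. In the likelihood, a request counts as a step of strength $1$.

Let $\mathbb Q$ be the law of the answers $Y=(Y_j)$ when they are independent fair signs. For $s\in[-1,1]$, put

$$
S=\sum_kh_k\sigma_k,\qquad \pi_s(\sigma)\propto e^{sS},\qquad \mathcal L=\prod_j(1+\theta_jY_j\sigma_{e_j}),\qquad Z_s=\mathbb E_{\pi_s}\mathcal L .
$$

Under the prior $\pi_s$, the answers have law $\mathbb P_s=Z_s\mathbb Q$ and the posterior is $\mu_s=\pi_s\mathcal L/Z_s$.

Let $f(s)=\mathrm{KL}(\mathbb P_1\|\mathbb P_s)$. Then $f(1)=f'(1)=0$, and differentiating $\log Z_s$ twice gives

$$
f''(s)=\mathbb E_{\mathbb P_1}\big[\operatorname{Var}_{\pi_s}S-\operatorname{Var}_{\mu_s}S\big].
$$

By Taylor's formula, it suffices to prove $f''(s)\le C\varepsilon^2N$ for each fixed $s$.

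**Change of measure.** Let $\nu$ be the law of $(Y,\sigma)$ when $Y\sim\mathbb P_1$ and then $\sigma\sim\mu_s$. Let $\nu_0=\mathbb Q\otimes\pi_s$. Then

$$
\mathrm{KL}(\nu\|\nu_0)=f(s)+\mathbb E_\nu\log\mathcal L.
$$

Data processing gives $f(s)\le\mathrm{KL}(\pi_1\|\pi_s)\le2N$. Under $\nu_0$, the partial products of $\mathcal L^2/\prod_j(1+\theta_j^2)$ form a martingale, so $\mathbb E_{\nu_0}\mathcal L^2\le e^N$. Lemma 1(d) then gives $2\,\mathbb E_\nu\log\mathcal L\le\mathrm{KL}(\nu\|\nu_0)+N$. Hence $\mathrm{KL}(\nu\|\nu_0)\le5N$, and for every function $F$,

$$
\mathbb E_\nu F\le5N+\log\mathbb E_{\nu_0}e^F. \tag{11}
$$

**A lower bound on the posterior variance.** Define the local fields

$$
\ell_k=\sum_{\text{probes }j:\ k\in e_j}\operatorname{atanh}(\theta_j)\,Y_j\,\sigma_{e_j\setminus\{k\}}.
$$

Let $J$ be the symmetric matrix with $J_{kl}=\operatorname{atanh}(\theta_j)Y_j$ if $e_j=\{k,l\}$ is a probed pair, and with all other entries zero. Then $\sum_{k,l}J_{kl}^2\le CN$.

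Let $g_k$ be the mean of $\sigma_k$ under $\mu_s$ given all other signs. It equals $\sigma_k$ if $k$ was requested, and $\tanh(sh_k+\ell_k)$ otherwise. The variable $U=\sum_kh_k(\sigma_k-g_k)$ has $\mu_s$-mean zero, and

$$
\mathbb E_{\mu_s}[SU]=\sum_kh_k^2\,\mathbb E_{\mu_s}(1-g_k^2)=\sum_kh_k^2\,\mathbb E_{\mu_s}(\sigma_k-g_k)^2 .
$$

For distinct unrequested $k,l$, let $\partial_kg_l$ be half the difference between the values of $g_l$ at $\sigma_k=1$ and at $\sigma_k=-1$. Conditioning on all signs except $\sigma_k$ gives

$$
\mathbb E_{\mu_s}[(\sigma_k-g_k)(\sigma_l-g_l)]=-\mathbb E_{\mu_s}[(1-g_k^2)\,\partial_kg_l].
$$

Since $\tanh'$ is 1-Lipschitz, $|\partial_kg_l-J_{kl}(1-g_l^2)|\le2J_{kl}^2$. Cross terms with a requested index vanish.

Put $z_k=h_k/\varepsilon\in[-1,1]$ and $x_k=z_k(1-g_k^2)$. Insert the identities above into $\operatorname{Var}_{\mu_s}S\ge2\,\mathbb E_{\mu_s}[SU]-\mathbb E_{\mu_s}U^2$, and use $\operatorname{Var}_{\pi_s}S\le\sum_kh_k^2$. This yields

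$$
f''(s)\le\varepsilon^2\Big(\mathbb E_\nu\sum_kg_k^2-\mathbb E_\nu[x^\top Jx]+CN\Big). \tag{12}
$$

**The first term.** There are at most $N$ requests and $\sum_kh_k^2\le N$. Hence

$$
\sum_kg_k^2\le3N+2\sum_k\tanh^2\ell_k.
$$

Given $\sigma$, probe $j$ changes $\sum_k\tanh^2\ell_k$ by $a_jY_j+O(\theta_j^2)$, where $|a_j|\le C\theta_j$ and $a_j$ is determined before $Y_j$. Lemma 1(c) and (11) give

$$
\mathbb E_\nu\sum_kg_k^2\le CN. \tag{13}
$$

**The second term.** Given $(Y,\sigma)$, form a random set $W$ that contains each $k$ independently with probability $g_k^2$. By (13), $\mathbb E|W|\le CN$. Since $J$ has zero diagonal, $x^\top Jx$ is the conditional mean of

$$
2\sum_{\text{probed pairs }\{k,l\}}J_{kl}z_kz_l\,\mathbf 1\{k\notin W\}\mathbf 1\{l\notin W\}. \tag{14}
$$

The set $W$ depends on all the answers. We handle this with a union bound organised by how heavily the indices have been probed.

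At a pair probe, the **load** of an endpoint is the sum of $\theta_j^2$ over its pair probes so far, including the present one. The endpoint has **level** $0$ if its load exceeds $\frac12$, and level $i\ge1$ if its load lies in $(2^{-i-1},2^{-i}]$. Name the endpoints so that the load of $l$ is at least that of $k$, and write

$$
\mathbf 1\{k\notin W\}\mathbf 1\{l\notin W\}=1-\mathbf 1\{l\in W\}-\mathbf 1\{k\in W\}\mathbf 1\{l\notin W\}.
$$

Assign the second term to the current level of $l$ and the third to the current level of $k$. Then the negative of (14) equals $-z^\top Jz+\sum_{i\ge0}G_i$, where $G_i$ collects the terms assigned to level $i$. The vector $z$ is deterministic, so Lemma 1(c) and (11) give $\mathbb E_\nu[-z^\top Jz]\le CN$.

Fix $i$. List the indices in the order in which their loads first exceed $2^{-i-1}$, breaking ties by index. The loads sum to at most $2N$, so the list has at most $n_i=\lfloor2^{i+2}N\rfloor$ entries. Every index whose membership in $W$ matters for a level-$i$ term enters the list before that probe is answered. Thus $G_i=G_i(F)$ depends on $W$ only through the set $F\subseteq\{1,\dots,n_i\}$ of positions that $W$ occupies in the list, and $|F|\le|W|$.

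For a fixed set $F$, we have $G_i(F)=\sum_ja_jY_j$, where $a_j$ is determined before $Y_j$ and $|a_j|\le C\theta_j$. Moreover, $a_j=0$ unless an endpoint with position in $F$ is at level $i$. For $i\ge1$, the pair probes of one index while it is at level $i$ have $\sum\theta_j^2\le2^{-i}$. Therefore, for a universal constant $C_2$,

$$
\sum_ja_j^2\le C_22^{-i}|F|\quad(i\ge1),\qquad \sum_ja_j^2\le C_2N\quad(i=0).
$$

Put $H_i=\max_F\{2^{i/2}G_i(F)-(C_2+i)|F|\}$. For $i\ge1$, Lemma 1(c) gives

$$
\mathbb E_{\nu_0}e^{H_i}\le\sum_Fe^{-i|F|}=(1+e^{-i})^{n_i}\le e^{4N}.
$$

For $i=0$, it gives $\mathbb E_{\nu_0}e^{H_0}\le2^{4N}e^{C_2N}$. By (11), $\mathbb E_\nu H_i\le CN$ uniformly in $i$. Hence

$$
\mathbb EG_i\le2^{-i/2}\big(CN+(C_2+i)\,\mathbb E|W|\big)\le C(1+i)\,2^{-i/2}N .
$$

Summing over $i$ shows that $-\mathbb E_\nu[x^\top Jx]\le CN$. With (12) and (13), this gives $f''(s)\le C\varepsilon^2N$ and proves the lemma. ∎
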